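# On the limits of kernel tuning for ν-support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinwart showed that a ν-support vector machine (ν-SVM) with a fixed universal kernel has asymptotic risk at most $\nu-\mathcal R_P$ whenever ν exceeds twice the Bayes risk $\mathcal R_P$. We determine how far this bound can be improved by tuning a Gaussian kernel, for feasible $\nu>2\mathcal R_P$.

On a compact parameter range nothing can be added to it. In dimension $d\ge2$, every continuous function of ν and the kernel width that lies between $\mathcal R_P$ and $\nu-\mathcal R_P$ is, up to an arbitrarily small uniform error, the asymptotic risk surface of a smooth distribution on a sufficiently large cube.

If the width is unrestricted and the inputs have a density, hold-out selection improves the bound to $\nu/2$, and to $\mathcal R_P$ if the offset is omitted. With offset, $\nu/2$ is optimal for $d\ge2$, even if an oracle may choose any scale mixture of Gaussian kernels after seeing the data.

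## 1 Introduction

The parameter of the ν-SVM of [7] can be related to the Bayes risk. It was shown in [8] that, given an upper bound $\mathcal R>\mathcal R_P$, the choice $\nu=2\mathcal R$ yields asymptotic risk at most $2\mathcal R-\mathcal R_P$. That paper closes by asking whether this estimate is also a lower bound. Its theory keeps the kernel fixed, whereas its experiments select the kernel width by cross validation. This raises a second question: can tuning the kernel compensate for a poor estimate $\mathcal R$? We answer both questions for Gaussian kernels. The second answer depends on whether the classifier has an offset.

We first fix the notation. Let $X\subset\mathbb R^d$ be compact, $Y:=\{-1,1\}$, and let $P$ be a distribution on $X\times Y$ with marginal $P_X$ and class probabilities $P_\pm:=P(y=\pm1)$. The risk of a decision function $f$ is $\mathcal R_P(f):=P(f(x)\ne y)$, and $\mathcal R_P$ is its infimum. Training sets $T$ consist of $n$ independent samples from $P$. We write $[a]_+:=\max\{a,0\}$.

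For a kernel $k$ with reproducing kernel Hilbert space (RKHS) $H$, and a distribution $Q$ on $X\times Y$, consider the problem

$$\text{minimize}\quad \|w\|_H^2-\nu\rho+\int\big[\rho-y(w(x)+b)\big]_+\,dQ\qquad\text{for } w\in H,\ b\in\mathbb R,\ \rho\ge0. \tag{1}$$

Its version without offset is

$$\text{minimize}\quad \|w\|_H^2-\nu\rho+\int\big[\rho-y\,w(x)\big]_+\,dQ\qquad\text{for } w\in H,\ \rho\ge0. \tag{2}$$

The ν-SVM takes for $Q$ the empirical measure of $T$ and returns $f_T^{k,\nu}:=\operatorname{sign}(w+b)$, where $b=0$ for (2). Our statements hold for every choice of a solution and every convention for $\operatorname{sign}0$.

**Definition 1** *We call ν* feasible *for $Q$ if $0<\nu<2\min\{Q_+,Q_-\}$ in the case of (1), and if $0<\nu<1$ in the case of (2).*

For $\nu>2\min\{Q_+,Q_-\}$ problem (1) is unbounded below (cf. [1]). By [8, Thms. 1, 2], for both problems, every universal kernel and every feasible $\nu>2\mathcal R_P$ we have

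$$\limsup_{n\to\infty}\mathcal R_P(f_T^{k,\nu})\le\nu-\mathcal R_P\qquad\text{almost surely.}\tag{3}$$

We write $k_\sigma(x,x'):=\exp(-\sigma|x-x'|^2)$ and $f_T^{\sigma,\nu}:=f_T^{k_\sigma,\nu}$. Thus large σ means a narrow kernel.

**Definition 2** *By $\mathcal K$ we denote the set of kernels $\int k_\sigma\,d\mu(\sigma)$, where μ is a finite nonzero measure on $(0,\infty)$.*

By Schoenberg's theorem [6], these are, up to additive constants, all nonconstant continuous radial kernels that are positive definite in every dimension. Examples are the Laplace, Matérn and inverse multiquadric kernels, and all convex combinations of Gaussians.

The closest work besides [8] is that of Vert and Vert [10]. They showed that SVMs without offset, with fixed regularization and vanishing width, converge to an $L_2$-regularized limit and are consistent. The proof of our Theorem 2 uses their idea, and its assertion on (2) is the ν-analogue of their result. Extreme widths for a fixed training set were studied in [5]. Complicated dependence on a parameter is known for SVM solution paths [3], for cross validation in ridge regression [9], and for the risk of linear regression as a function of the number of features [2]. We know of no earlier description of the possible risk surfaces of an SVM, and of no earlier lower bound for ν-SVMs with a freely tuned kernel.

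## 2 Results

Our first result shows that, on a compact parameter range, (3) is the only restriction on the risk.

**Theorem 1** *Let $d\ge2$, $0\le r<1/2$ and $K=[\nu_0,\nu_1]\times[\sigma_0,\sigma_1]\subset(2r,1)\times(0,\infty)$. Let $\varphi:K\to\mathbb R$ be continuous with*

$$r\le\varphi(\nu,\sigma)\le\nu-r .$$

*Then for every $\varepsilon>0$ there are a cube $X\subset\mathbb R^d$ and a distribution $P$ on $X\times Y$ with $C^\infty$ class densities, $P_\pm=1/2$ and $\mathcal R_P=r$, such that for both (1) and (2)*

$$\limsup_{n\to\infty}\ \sup_{(\nu,\sigma)\in K}\big|\mathcal R_P(f_T^{\sigma,\nu})-\varphi(\nu,\sigma)\big|\le\varepsilon\qquad\text{almost surely.}$$

The cube depends on $K$, φ and ε. Once the distribution is fixed, however, sufficiently narrow kernels do improve (3).

**Theorem 2** *Let $d\ge1$, let $P_X$ have a Lebesgue density, and let $\nu>2\mathcal R_P$ be feasible for $P$. Then, almost surely,*

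$$\limsup_{\sigma\to\infty}\ \limsup_{n\to\infty}\ \mathcal R_P(f_T^{\sigma,\nu})\quad\begin{cases}<\nu/2&\text{for (1)},\\ =\mathcal R_P&\text{for (2)}.\end{cases}$$

*The value $\mathcal R_P$ is also obtained if one solves (1) and classifies by $\operatorname{sign}w$, discarding $b$.*

A suitable width can be found from the data.

**Corollary 1** *Under the assumptions of Theorem 2, train on one half of $T$ with $\sigma=1,\dots,n$, and let $\hat f_T$ be the classifier with the fewest errors on the other half. Then, almost surely, $\limsup_n\mathcal R_P(\hat f_T)<\nu/2$ for (1), and $\mathcal R_P(\hat f_T)\to\mathcal R_P$ for (2).*

Our last theorem shows that no choice of a kernel in $\mathcal K$ improves on $\nu/2$. This holds whatever the Bayes risk is, and for classes that are arbitrarily close to balanced.

**Theorem 3** *Let $d\ge2$, $0\le2r<\nu<2p<1$ and $\varepsilon>0$. There is a distribution $P$ on $\{|x|\le2\}\times Y$ with bounded class densities, $P_+=p$ and $\mathcal R_P=r$, for which the following holds with probability tending to $1$. For all $k\in\mathcal K$ and all $\nu'\ge\nu$, every solution of (1) satisfies*

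$$\mathcal R_P(f_T^{k,\nu'})\ge\nu/2-\varepsilon .$$

## 3 Consequences for the parameter search

Theorem 1 answers the question of [8] for Gaussian kernels in dimension $d\ge2$. With $\varphi=\nu-r$, one distribution makes (3) sharp up to ε for all parameters in $K$ at once. With $\varphi=r$, we see that (3) is not a lower bound in general.

Since φ is arbitrary, the risk need not be monotone or unimodal in either parameter. For example, fix a finite grid of widths and one further width $\sigma_*$. Take $\varphi=r+(\nu-2r)\chi(\sigma)$, where $\chi$ is continuous with values in $[0,1]$, equals $1$ on the grid and vanishes at $\sigma_*$. Then every grid width attains the bound (3) up to ε, while $\sigma_*$ is ε-optimal for every $\nu\in[\nu_0,\nu_1]$.

Table 1 collects the guarantees for $\nu=2\mathcal R$. Each entry is the supremum of the asymptotic risk of the best kernel. The supremum is over distributions with a density on a compact subset of $\mathbb R^d$, $d\ge2$, with a given Bayes risk $\mathcal R_P<\mathcal R$ and with ν feasible.

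| available kernels | with offset (1) | without offset (2) |
|---|---|---|
| $k_\sigma$, σ in a prescribed compact interval | $2\mathcal R-\mathcal R_P$ | $2\mathcal R-\mathcal R_P$ |
| $k_\sigma$, $\sigma>0$ | $\mathcal R$ | $\mathcal R_P$ |
| all of $\mathcal K$ | $\mathcal R$ | $\mathcal R_P$ |

Table 1: Exact worst-case risks

Thus problems (1) and (2), which share the same guarantee in [8], behave differently once the kernel is tuned. For (2), every upper bound $\mathcal R\in(\mathcal R_P,1/2)$ is asymptotically sufficient. For (1), the best possible guarantee is the bound $\mathcal R$ one started with.

## 4 Conclusions

For Gaussian kernels in dimension $d\ge2$, the estimate of [8] cannot be refined on any compact parameter range. For distributions with a density, unrestricted tuning halves the guaranteed excess risk of the standard ν-SVM, and in the worst case it does no more. The remaining loss is caused by the offset.

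We do not know whether Theorem 2 holds for singular distributions, or whether Theorem 1 holds on a cube prescribed in advance. Our results do not concern $\nu\le2\mathcal R_P$.

## 5 Proofs of the theorems

Multiplying the kernel by a positive constant does not change the decision functions. The function $w$ of a solution is unique by strict convexity.

Suppose that $Q=\sum m_i\delta_{(x_i,y_i)}$. A feasible triple $(w,b,\rho)$ with $\rho>0$ solves (1) if and only if there are multipliers $\alpha_i\in[0,1]$ with

$$2w=\sum m_i\alpha_iy_i\,k(x_i,\cdot),\qquad\sum m_i\alpha_i=\nu,\qquad\sum m_i\alpha_iy_i=0,\tag{4}$$

$$\alpha_i=1\ \text{ if } y_i(w(x_i)+b)<\rho,\qquad\alpha_i=0\ \text{ if }y_i(w(x_i)+b)>\rho.\tag{5}$$

For (2) the last equation in (4) is omitted. The multipliers of one solution satisfy (5) for every other solution.

Both problems also make sense for distributions of feature vectors $v$ in a Hilbert space, with $\langle w,v\rangle$ in place of $w(x)$. In this form they are stable.

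**Lemma 1** *Let $B$ be the closed unit ball of a separable Hilbert space, with the norm topology. Let $Q_j\to Q$ weakly on $B\times Y$, and let $\nu_j\to\nu$ with ν feasible for $Q$. Then solutions for $(Q_j,\nu_j)$ exist for large $j$. Every sequence of such solutions has a subsequence converging in norm to a solution for $(Q,\nu)$.*

All Gaussian kernels have the feature maps $x\mapsto(4\sigma/\pi)^{d/4}e^{-2\sigma|x-\cdot|^2}\in L_2(\mathbb R^d)$, which are jointly continuous in $(x,\sigma)$. Hence Lemma 1 applies to weakly convergent distributions on $X\times Y$ and convergent widths. It then gives uniform convergence of $w+b$ on $X$ along a subsequence.

**Proof of Theorem 1:** We first solve an auxiliary problem that splits into independent parts, called sites. Afterwards we realize it in $\mathbb R^d$. Let $I:=[\sigma_0,\sigma_1]$.

*Step 1: sites.* A *site* $S$ is a finite list of atoms $(m_i,t_i,z_i)$, $i\ge0$, with masses $m_i>0$, numbers $t_i\neq0$ and distinct positions $z_i\in\mathbb R$. Its *main atom* $i=0$ has $z_0=0$ and $t_0>0$. Let $G_\sigma$ be the RKHS of $k_\sigma$ on $\mathbb R$. For $\rho>0$ and $\sigma\in I$, let $u=u^S_{\rho,\sigma}$ be the minimizer and $J^S_\sigma(\rho)$ the minimum of

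$$\|u\|^2_{G_\sigma}+\sum m_i\,[\rho-t_iu(z_i)]_+ .\tag{6}$$

Then $2u=\sum m_i\alpha_it_ik_\sigma(z_i,\cdot)$, where the $\alpha_i$ satisfy (5) for the margins $t_iu(z_i)$. They are unique because $k_\sigma$ is strictly positive definite.

The number $N^S_\sigma(\rho):=\sum m_i\alpha_i$ is a subgradient at ρ of the nonnegative convex function $J^S_\sigma$. Hence it is nondecreasing in ρ, and

$$N^S_\sigma(\rho)\le J^S_\sigma(2\rho)/\rho.\tag{7}$$

For $\rho>\rho^S:=\frac12\max|t_i|\sum m_i|t_i|$ all margins are below ρ. In this range all $\alpha_i$ equal $1$ and

$$u(0)=W^S(\sigma):=\tfrac12\sum m_it_ie^{-\sigma z_i^2}.$$

Lemma 2 below allows us to prescribe the sign of $W^S$ by appending atoms of small mass, while hardly changing the site for bounded ρ.

*Step 2: construction of the sites.* Extend φ continuously to $[2r,1]\times I$, preserving $r\le\varphi\le\nu-r$. For $M\ge2$ put $m:=(1-2r)/(M+1)$, and let ω be the maximum of $|\varphi(\nu,\sigma)-\varphi(\nu',\sigma)|$ over $|\nu-\nu'|\le4m$ and $\sigma\in I$. Fix $M$ so large that

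$$2r+2m<\nu_0,\qquad\nu_1<1-m,\qquad\omega+4m\le\varepsilon/3 .$$

Define

$$\psi_j(\sigma):=\frac{\varphi(2r+jm,\sigma)-r}{m}\in[0,j],\qquad A_-^{j,l}:=\{\psi_j\ge l\},\qquad A_+^{j,l}:=\{\psi_j\le l-1\}.$$

The last two sets are disjoint compact subsets of $I$.

We run through the pairs $(j,l)$ with $1\le l\le j\le M$ in lexicographic order, numbering these steps $s=1,\dots,\bar s$. Put $\lambda_0:=1$. Step $s=(j,l)$ consists of three operations.

1. If $l=j$, create site $j$ with the single atom $(m,t,0)$. Since $J^j_\sigma(\rho)\le\rho^2/t^2$, we can take $t$ so large that $J^j_\sigma(2\lambda_{s-1})\le\lambda_{s-1}m/(2M)$ for all $\sigma\in I$.
2. Apply Lemma 2 to site $l$, with the sets $A_\pm^{j,l}$, with $L=2\lambda_{s-1}$, with $\theta=m/(M(M+1))$ and with a tolerance $\gamma_s$.
3. Choose $\lambda_s>2\lambda_{s-1}$ larger than $\rho^S$ for all existing sites $S$.

The tolerances can be chosen so that the final sites satisfy the following for every step $s=(j,l)$.

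(a) If $i<j$, $i\ne l$ and $\rho\in[\lambda_{s-1},\lambda_s]$, then the main atom of site $i$ has margin less than ρ for all $\sigma\in I$. Moreover, $\pm u^i_{\rho,\sigma}(0)>0$ for $\sigma\in A_\pm^{j-1,i}\cap A_\pm^{j,i}$.

(b) If $l=j$, then $J_\sigma^j(2\lambda_{s-1})<\lambda_{s-1}m/M$ for all $\sigma\in I$.

Indeed, at the end of step $s$ a site $i$ as in (a) has $\rho^S<\lambda_{s-1}$, and it was last modified in step $(j-1,i)$ or $(j,i)$. So at that time (a) holds with a uniform positive gap in each inequality. The same is true of (b) if $\gamma_s$ is small. A later step $s'$ changes $u(0)$ and $J$ by at most $\gamma_{s'}$ on the relevant range of ρ. We choose $\gamma_{s'}$ less than half of each of the finitely many current gaps.

The appended atoms have total mass at most $m/2$. Finally, add a site $0$ consisting of one atom $(m_0,t,0)$, where $m_0\in[m/2,m]$ makes the total mass of all sites equal to $1-2r$. For large $t$ its multiplier is $2\rho/(m_0t^2)\in(0,1)$ for all $0<\rho\le\lambda_{\bar s}$.

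*Step 3: the auxiliary problem.* Consider (2) in the orthogonal sum of $M+1$ copies of $G_\sigma$, with all labels equal to $1$. Each atom of site $l$ carries its mass and the feature vector $t_ik_\sigma(z_i,\cdot)$ in the $l$-th copy. The remaining mass $2r$ sits at the zero vector. Minimizing over $w$ leaves the function

$$\rho\mapsto(2r-\nu)\rho+\sum_lJ^l_\sigma(\rho).$$

It has the subgradient $N(\rho)-\nu$, where $N:=2r+\sum_lN^l_\sigma$.

By (7) and (b), $N^j_\sigma\le m/M$ on $(0,\lambda_{s-1}]$ if site $j$ was created in step $s$. Hence $N(\lambda_0)\le2r+2m<\nu_0$. Also $N(\lambda_{\bar s})\ge2r+Mm=1-m>\nu_1$. So for $(\nu,\sigma)\in K$ every solution has $\rho\in[\lambda_{s-1},\lambda_s]$ for some step $s=(j,l)$, and $N(\rho)=\nu$ by (4).

By (a), at least $j-2$ main atoms have multiplier $1$. The sites $i>j$ contribute at most $m$ to $N$ in total. Therefore

$$|\nu-2r-jm|\le3m ,$$

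and both $m\psi_{j-1}(\sigma)$ and $m\psi_j(\sigma)$ are within ω of $\varphi(\nu,\sigma)-r$.

The main atoms of site $0$ and of the sites $i>j$ have multipliers below $1$, and hence positive margins. By (a), at least $\min\{\psi_{j-1},\psi_j\}-2$ main atoms have a negative margin, and at most $\max\{\psi_{j-1},\psi_j\}+3$ have a nonpositive margin. Thus the following holds with $\varepsilon'=\varepsilon/3$:

$(*)$ Among the atoms of the sites, those with negative margin have mass at least $\varphi(\nu,\sigma)-r-\varepsilon'$. Those with nonpositive margin have mass at most $\varphi(\nu,\sigma)-r+\varepsilon'$.

*Step 4: realization by point masses.* Let $\bar x$ denote the reflection of $x$ in its first coordinate. For small $\eta>0$ define $P_\eta$ as follows. An atom $(m_i,t_i,z_i)$ of site $l$ gives mass $m_i/2$ to each of $(x,1)$ and $(\bar x,-1)$, where

$$x=(\eta t_i,\ z_i+l/\eta,\ 0,\dots,0).$$

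The point $x_*:=(0,-1/\eta,0,\dots,0)$ receives mass $r$ with each label. All these locations are distinct for small η.

The distribution $P_\eta$ is invariant under $(x,y)\mapsto(\bar x,-y)$. By uniqueness $w(\bar x)=-w(x)$, and by convexity (1) has a solution with $b=0$. So both problems reduce to (2) for the feature vectors $\Psi(x):=\frac12(k_\sigma(x,\cdot)-k_\sigma(\bar x,\cdot))$ with label $1$. These satisfy $\Psi(x_*)=0$ and

$$\langle\Psi(x),\Psi(x')\rangle=e^{-\sigma(x_1^2+x_1'^2)}\,\sinh(2\sigma x_1x_1')\,e^{-\sigma(x_2-x_2')^2}.$$

After division by $2\sigma\eta^2$, this Gram matrix converges to that of Step 3 as $\eta\to0$, uniformly in $\sigma\in I$. Represent the feature vectors by the columns of the square roots of these matrices, scaled into the unit ball.

Now let $\eta\to0$ while $(\nu,\sigma)$ converges in $K$. By Lemma 1, the rescaled margins and ρ converge along a subsequence. So do the multipliers, since the nonzero feature vectors of Step 3 are linearly independent. Strict inequalities persist under this convergence. By compactness of $K$ we can therefore fix η such that, for all $(\nu,\sigma)\in K$, property $(*)$ holds with $\varepsilon'=2\varepsilon/3$, ρ is positive, and the multiplier of site $0$ lies in $(0,1)$.

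Extended symmetrically, these multipliers satisfy (4) and (5) for (1). Applying (5) to the two points of site $0$ shows that *every* solution of (1) has $w(x)+b=\rho=w(x)-b$ at the positive one. Hence $b=0$.

*Step 5: smoothing and sampling.* Let $X$ be a cube containing all these points in its interior. Obtain $P^\zeta$ by convolving $P_\eta$ in $x$ with a $C^\infty$ probability density supported in the ball of radius ζ. For small ζ the resulting balls are disjoint. Then $P^\zeta$ has Bayes risk $r$, and the ball around $x_*$ contributes exactly $r$ to the risk of every classifier.

There is a weakly open neighbourhood $\mathcal O$ of $P_\eta$ with the following property: for all small ζ, all $Q\in\mathcal O$ and all $(\nu,\sigma)\in K$, every solution for $Q$ has $P^\zeta$-risk within ε of $\varphi(\nu,\sigma)$. Otherwise there would be counterexamples with $Q_j\to P_\eta$, $\zeta_j\to0$ and convergent parameters. By Lemma 1, a subsequence of the functions $w_j+b_j$ would converge uniformly to the solution $w$ for $P_\eta$. Every nonzero sign of $w$ at an atom would then persist on the surrounding $\zeta_j$-ball, contradicting $(*)$.

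Choose ζ so small that also $P:=P^\zeta\in\mathcal O$. Almost surely the empirical measures converge weakly to $P$, and so they eventually lie in $\mathcal O$. ◀

**Proof of Theorem 2:** Let $p_\pm$ be the densities of $P(\,\cdot\times\{\pm1\})$, extended by zero to $\mathbb R^d$. Put $g:=p_+-p_-$, $g_\pm:=[\pm g]_+$ and $\delta:=\nu-2\mathcal R_P$. We use the kernel $(\sigma/\pi)^{d/2}k_\sigma$ on $\mathbb R^d$, whose RKHS norm is

$$\|w\|_\sigma^2=(2\pi)^{-d}\int|\hat w(\xi)|^2e^{|\xi|^2/(4\sigma)}\,d\xi\ \ge\ \|w\|^2_{L_2}.$$

With $t_\pm:=\rho\mp b$, the objective of (1) for $Q=P$ becomes

$$F_\sigma(w,t)=\|w\|_\sigma^2-\frac\nu2(t_++t_-)+\int\big([t_+-w]_+\,p_++[t_-+w]_+\,p_-\big)\,dx,$$

where $t_++t_-\ge0$. Let $F_\infty\le F_\sigma$ be the same expression with the $L_2$-norm.

For fixed $t$, the functional $F_\infty$ can be minimized pointwise. The minimizer $w_t$ is bounded both by $|t_+|+|t_-|$ and by $p_++p_-$, so it lies in $L_2$. The function $V(t):=F_\infty(w_t,t)$ is convex, and

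$$F_\infty(w,t)\ge V(t)+\|w-w_t\|^2_{L_2}.\tag{8}$$

For $t_\pm>0$, the minimizer $w_t$ is $g/2$ clipped to $[-t_-,t_+]$. Using $\mathcal R_P=\int\min\{p_+,p_-\}\,dx$ we find

$$V(t)=\sum_\pm\int_0^{t_\pm}\Big(\int\min\{g_\pm,2s\}\,dx-\frac\delta2\Big)\,ds .$$

Feasibility gives $\int g_\pm\,dx=P_\pm-\mathcal R_P>\delta/2$. Hence there are unique $t^*_\pm>0$ with

$$\int\min\{g_\pm,2t_\pm^*\}\,dx=\delta/2 ,\tag{9}$$

and $t^*$ is a strict local minimizer of $V$. By convexity it is the unique global minimizer, and every minimizing sequence converges to it.

Convolving $w_{t^*}$ with Fejér kernels gives uniformly bounded functions with compactly supported Fourier transforms. They converge to $w_{t^*}$ in $L_2$ and, along a subsequence, almost everywhere. For each of them $F_\sigma\to F_\infty$ as $\sigma\to\infty$. Thus $\min F_\sigma\to V(t^*)$.

By (8), any minimizers $(w_\sigma,t_\sigma)$ of $F_\sigma$ satisfy $t_\sigma\to t^*$ and $w_\sigma\to w_{t^*}$ in Lebesgue measure on $X$. The limit of $w_\sigma+b_\sigma$ therefore has the sign of $g-\vartheta$, where $\vartheta:=t_+^*-t_-^*$.

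For real-valued $f$, the risk of $\operatorname{sign}f$ is at most $\mathcal R_P+\int_{\{fg\le0\}}|g|\,dx$. This expression is upper semicontinuous under convergence in measure. Apply this first as $n\to\infty$, using Lemma 1, and then as $\sigma\to\infty$. The double upper limit in the theorem is then at most

$$\mathcal R_P+\int_{\{(g-\vartheta)g\le0\}}|g|\,dx .$$

Suppose that $\vartheta\ge0$; the other case is symmetric. Then $\vartheta<2t_+^*$, and $\{g>2t_+^*\}$ has positive measure because $\int g_+\,dx>\delta/2$. By (9) the last integral is less than $\delta/2$. Since $\mathcal R_P+\delta/2=\nu/2$, this proves the assertion for (1).

The function $w_{t^*}$ itself has the sign of $g$, which gives the assertion on discarding $b$. For (2) we restrict the argument to $t_+=t_-=\rho$. Condition (9) becomes $\int\min\{|g|,2\rho^*\}\,dx=\delta$, which is solvable because $\int|g|\,dx=1-2\mathcal R_P>\delta$. Now $\vartheta=0$. ◀

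**Proof of Corollary 1:** By Hoeffding's inequality and the Borel–Cantelli lemma, the $n$ validation errors almost surely approximate the corresponding risks uniformly. So $\hat f_T$ is asymptotically at least as good as the classifier for any fixed integer σ. Now apply Theorem 2. ◀

**Proof of Theorem 3:** The distribution has a small positive core, surrounded by two thin adjacent shells. We show that every solution is negative on nearly all of both shells.

Fix $q$ with $\max\{r,\nu/2-\varepsilon\}<q<\nu/2$. For small $h>0$, let $P_h$ consist of the following uniformly distributed masses:

- positive mass $p-q$ on the *core* $\{|x|\le h\}$;
- negative mass $1-p$ and positive mass $r$ on $\{1\le|x|\le1+h\}$;
- positive mass $q-r$ on $\{1+h<|x|\le1+2h\}$.

Then $P_h$ has Bayes risk $r$. Let Σ be the union of the two shells, which carries positive mass $q$. Let $U$ be the uniform distribution on the unit sphere. The constants $c,C>0$ below depend only on $d,p,q,r,\nu$, and $o(1)$ refers to $h\to0$.

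We divide the samples into three groups: core points, positive shell points and negative shell points. Put

$$e(\sigma):=\min\{1,(\sigma h^2)^{-d/2}\}+\frac1n .$$

Call $T$ *regular* if its inputs are distinct and the following two conditions hold.

(R1) For each group, the measure $\frac1n\sum\delta_{x_i}$, summed over the group, is within $h$ of its expectation in the bounded Lipschitz norm.

(R2) For all $\sigma\ge1/h$ we have $\;n^{-2}\sum_{i\ne j,\ x_i,x_j\in\Sigma}k_\sigma(x_i,x_j)\le C\sqrt h\,e(\sigma)$.

By Lemma 3, for fixed $h$ the probability that $T$ is regular tends to $1$.

Take any sequence $h\to0$. For each $h$ take any regular $T$, any $k\in\mathcal K$, any $\nu'\ge\nu$ and any solution of (1). It suffices to show that the $P_h$-probability of $\{x\in\Sigma:\ w(x)+b\ge0\}$ tends to $0$ along a subsequence. For then, if $h$ is small enough, every regular $T$ gives risk at least $\nu/2-\varepsilon$ for all $k$ and $\nu'$.

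*Step 1: decomposition.* Since $k$ is strictly positive definite, some function in its RKHS interpolates the labels. A small multiple of it, with a matching ρ, makes the objective negative. Hence $\rho>0$, and (4) gives

$$f:=\frac{w+b}\rho=\frac b\rho+\int w_\sigma\,d\mu(\sigma),\qquad w_\sigma:=\frac1n\sum\alpha_iy_i\,k_\sigma(x_i,\cdot).$$

Here μ is the mixing measure of $k$ divided by $2\rho$. From now on $\|w_\sigma\|$ denotes the norm in the RKHS $H_\sigma$ of $k_\sigma$ on $\mathbb R^d$.

By (5) we have $\alpha_i(1-y_if(x_i))=[1-y_if(x_i)]_+$. Averaging over $i$ yields

$$\int\|w_\sigma\|^2\,d\mu+\frac1n\sum[1-y_if(x_i)]_+=\nu'\le1.\tag{10}$$

We split the kernel into a smooth part and a part that acts on the shells like a diagonal matrix, a device familiar from work on benign overfitting (cf. [4]). Put

$$u:=\frac b\rho+\int_{\sigma\le1/h}w_\sigma\,d\mu,\qquad\kappa:=\frac{\mu((1/h,\infty))}n,\qquad\Delta_i:=f(x_i)-u(x_i)-\kappa\alpha_iy_i .$$

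Lemma 4 shows that κ and $u$ are bounded, that $u$ is $Ch^{-1/2}$-Lipschitz, and that the remainders are negligible.

*Step 2: passing to the limit.* By (R1) and the Lipschitz bound, the empirical distribution of $u(x_i)$ over either shell group is asymptotically the distribution of $u$ under $U$. On the core, $u=u(0)+o(1)$.

Pass to a subsequence along which $\nu'$, κ and $u(0)$ converge. We keep the symbols $\nu'$ and κ for the first two limits and call the third $u_0$. We may also assume that the empirical distributions of $(u(x_i),\alpha_i)$ over the positive and negative shell points converge to those of bounded random vectors $(V,A_+)$ and $(V,A_-)$. Likewise, the empirical distribution of $\alpha_i$ over the core converges to that of a variable $A_0$.

By (5),

$$\alpha_i\,[y_iu(x_i)+\kappa\alpha_i-1]_++(1-\alpha_i)\,[1-y_iu(x_i)-\kappa\alpha_i]_+\le|\Delta_i| .$$

On the core, (5) and Lemma 4 give $\alpha_i[u(x_i)+\kappa\alpha_i-1]_+\le o(1)$. Thus, almost surely,

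$$\begin{aligned}A_\pm>0&\ \Rightarrow\ \pm V+\kappa A_\pm\le1,\\ A_\pm<1&\ \Rightarrow\ \pm V+\kappa A_\pm\ge1,\\ A_0>0&\ \Rightarrow\ u_0+\kappa A_0\le1.\end{aligned}\tag{11}$$

With $a:=(p-q)\,\mathbb EA_0$, the equations (4) become

$$a+q\,\mathbb EA_+=(1-p)\,\mathbb EA_-=\nu'/2.\tag{12}$$

In particular $a\ge\nu/2-q>0$ and $\nu'\le2p$. The mean multipliers of the two classes are

$$s_+:=\frac{\nu'}{2p},\qquad s_-:=\mathbb EA_-=\frac{\nu'}{2(1-p)}\in(0,1).$$

Averaging over the orthogonal group, $v\mapsto v^\circ$, is an orthogonal projection in every $H_\sigma$. Since $\sum\alpha_iy_i=0$, we obtain

$$\frac1n\sum\alpha_iy_i\,u(x_i)=\int_{\sigma\le1/h}\|w_\sigma\|^2\,d\mu\ge0,$$

$$\frac1n\sum\alpha_iy_i\,(u-u^\circ)(x_i)=\int_{\sigma\le1/h}\|w_\sigma-w_\sigma^\circ\|^2\,d\mu\ge0 .$$

We have $u^\circ=u(0)+o(1)$ on the core and $u^\circ=\int u\,dU+o(1)$ on Σ. In the limit, therefore,

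$$a\,u_0+q\,\mathbb E(A_+V)-(1-p)\,\mathbb E(A_-V)\ge0,\tag{13}$$

$$q\operatorname{Cov}(A_+,V)-(1-p)\operatorname{Cov}(A_-,V)\ge0.\tag{14}$$

*Step 3: $V$ is a negative constant.* Let primes denote independent copies. By (11),

$$A_->A_-'\ \Rightarrow\ V-V'\ge\kappa(A_--A_-')\ge0,\qquad A_+>A_+'\ \Rightarrow\ V\le V'.\tag{15}$$

Hence $\operatorname{Cov}(A_+,V)\le0\le\operatorname{Cov}(A_-,V)$, and by (14) both covariances vanish. It follows that $(V-V')(A_--A_-')=0$ almost surely. Any two points of the support of $(V,A_-)$ thus share a coordinate, so $A_-$ or $V$ is constant.

If $A_-$ is constant, then $A_-=s_-\in(0,1)$, and (11) gives

$$V=\kappa s_--1 .$$

Otherwise $V$ is constant and (15) forces $\kappa=0$. Since $A_->0$ and $A_-<1$ both have positive probability, (11) gives $V=-1$. So the displayed formula holds in both cases.

Now (12) and (13) give $a(u_0-V)\ge0$, that is, $u_0\ge V$. By (11), every positive value $A$ of $A_+$ or $A_0$ satisfies $V+\kappa A\le1$. The weighted mean of these two variables is $s_+>0$, so $V+\kappa s_+\le1$. Therefore $\kappa(s_++s_-)\le2$ and

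$$V\le\frac{s_--s_+}{s_-+s_+}=2p-1<0 .$$

Thus $u\to V<0$ in $U$-probability. The radial projection of the marginal of $P_h$ on Σ is a multiple of $U$, and it changes $u$ by $O(\sqrt h)$. Together with Lemma 4(c), this shows that $P_h(x\in\Sigma,\ f(x)\ge0)\to0$. ◀

## 6 Proofs of the lemmas

We begin with the stability of the optimization problems.

**Proof of Lemma 1:** With $t_\pm=\rho\mp b$, the objective of (1) is at least

$$\|w\|^2-\|w\|+\sum_\pm\big(Q_\pm[t_\pm]_+-\nu t_\pm/2\big).$$

The objective of (2) is at least $\|w\|^2-\|w\|+(1-\nu)\rho$. Both minima are at most $0$. By feasibility, solutions for $(Q_j,\nu_j)$ therefore exist and are uniformly bounded for large $j$.

Pass to a subsequence along which $b_j$ and $\rho_j$ converge and $w_j$ converges weakly. The integrands are uniformly bounded and uniformly Lipschitz in $v$, and they converge pointwise. Hence they converge uniformly on compact sets. Since $(Q_j)$ is tight, the integrals converge.

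Comparison with an arbitrary fixed competitor, together with weak lower semicontinuity of the norm, shows that the limit is a solution and that the optimal values converge. Consequently $\|w_j\|\to\|w\|$, and $w_j\to w$ in norm. ◀

The next lemma is the main tool for Theorem 1.

**Lemma 2** *With the notation of the proof of Theorem 1, let $S$ be a site, let $A_+,A_-\subset I$ be disjoint compact sets, and let $L,\theta,\gamma>0$. One can append atoms of total mass at most θ to $S$ such that the new site $S'$ satisfies:*

*(i) $\|u^{S'}_{\rho,\sigma}-u^S_{\rho,\sigma}\|\le\gamma$ and $|J_\sigma^{S'}(\rho)-J_\sigma^S(\rho)|\le\gamma$ for all $0<\rho\le L$ and $\sigma\in I$;*

*(ii) $\pm W^{S'}>0$ on $A_\pm$.*

**Proof:** Fix a mass $\theta'>0$, a number $\tau>0$ and a sign $s$. Append the single atom $(\theta',t,z)$ with $t:=se^{\tau z^2}$, and let $z\to\infty$. Let $F$ be the old objective (6), let $u$ be its minimizer, and let $u'$ be the new minimizer. Put

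$$v:=s\,\big(L/|t|+|u(z)|\big)\,k_\sigma(z,\cdot).$$

Then $t(u+v)(z)\ge L$, so the new atom incurs no loss at $u+v$. Moreover, $|u(z)|\le\frac12\sum m_i|t_i|e^{-\sigma_0(z-z_i)^2}$, so $\|v\|\to0$ uniformly in $\rho\le L$ and $\sigma\in I$. By strong convexity and the Lipschitz continuity of $F$ on bounded sets,

$$J^S_\sigma(\rho)+\|u'-u\|^2\le F(u')\le J^{S'}_\sigma(\rho)\le F(u+v)\le J^S_\sigma(\rho)+C\|v\|,$$

with $C$ independent of ρ, σ and large $z$. Hence (i) holds for large $z$ with any prescribed tolerance.

The function $W$ changes by $\frac12s\theta'e^{(\tau-\sigma)z^2}$. This tends to $s\cdot\infty$ uniformly on compact subsets of $\{\sigma<\tau\}$, and to $0$ uniformly on compact subsets of $\{\sigma>\tau\}$.

Let $A:=A_+\cup A_-$. Since $A_+$ and $A_-$ are disjoint and compact, there are numbers $\tau_1>\dots>\tau_\ell>\tau_{\ell+1}=0$ outside $A$, with $\tau_1>\sigma_1$, such that each set $A\cap(\tau_{i+1},\tau_i)$ is contained in a single $A_{s_i}$. For $i=1,\dots,\ell$ in turn, append an atom as above with mass $\theta/\ell$, parameters $(\tau_i,s_i)$ and tolerance $\gamma/\ell$. Take its position so large that $W$ acquires the sign $s_i$ on $A\cap(0,\tau_i)$ and keeps the strict signs already obtained on $A\cap(\tau_i,\infty)$. After $\ell$ steps, (i) and (ii) hold. ◀

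The remaining two lemmas use the notation of the proof of Theorem 3.

**Lemma 3** *For $\sigma\ge1/h$ we have*

$$\bar k(\sigma):=\sup_x\int_\Sigma k_\sigma(x,x')\,d(P_h)_X(x')\le C\sqrt h\,e(\sigma).$$

*For fixed $h$, the probability that $T$ is regular tends to $1$ as $n\to\infty$.*

**Proof:** The average of $k_\sigma(x,\cdot)$ over a sphere with radius in $[1,2]$ is at most $C\sigma^{-(d-1)/2}$. The density on Σ is at most $C/h$. Thus

$$\bar k(\sigma)\le C\min\{\sigma^{-(d-1)/2},\ \sigma^{-d/2}/h\}.$$

Use the first bound for $1/h\le\sigma\le h^{-2}$ and the second for $\sigma>h^{-2}$. Since $d\ge2$, this gives the first assertion.

The inputs are almost surely distinct, and (R1) eventually holds by weak convergence of empirical measures. Let $Z(\sigma)$ be the left side of (R2). It is a multiple of a U-statistic whose kernel takes values in $[0,1]$. Hence

$$\mathbb EZ\le\bar k,\qquad\operatorname{Var}Z\le C\big(\bar k^2/n+\bar k/n^2\big)\le Ce^2/n .$$

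By Chebyshev's inequality, $Z>\bar k+\sqrt h\,e$ has probability at most $C/(hn)$ for each σ.

Apply this to $\sigma=2^j/h$, $j\ge0$, up to the first value with $(\sigma h^2)^{-d/2}\le1/n$. For fixed $h$ these are $O(\log n)$ values. The function $Z$ is nonincreasing, $e(\sigma)\le2^{d/2}e(2\sigma)$, and $e$ varies by at most a factor $2$ beyond the last value. So (R2) follows for all $\sigma\ge1/h$. ◀

**Lemma 4** *For small $h$ and regular $T$ the following hold.*

*(a) $\kappa\le C$. On $\{|x|\le2\}$ the function $u$ is bounded by $C$ and is $Ch^{-1/2}$-Lipschitz.*

*(b) $\frac1n\sum_{x_i\in\Sigma}|\Delta_i|=o(1)$, and $\Delta_i\ge-o(1)$ uniformly on the core.*

*(c) $\int_\Sigma|f-u|\,d(P_h)_X=o(1)$.*

**Proof:** By (4) and (R1), the multipliers of the core satisfy

$$a_n:=\frac1n\sum_{\text{core}}\alpha_i\ge\nu/2-q-h\ge c .$$

We first deduce that

$$\|w_\sigma\|\ge c\min\{1,\sigma\}\quad(\sigma\le1/h),\qquad\|w_\sigma\|^2\ge c\,e(\sigma)\quad(\sigma\ge1/h).\tag{16}$$

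For $\sigma\le1/h$, the identity $\sum\alpha_iy_i=0$ gives

$$\|w_\sigma\|\ge w_\sigma(0)=\frac1n\sum\alpha_iy_i\big(e^{-\sigma|x_i|^2}-e^{-\sigma}\big)\ge a_n\big(e^{-\sigma h^2}-e^{-\sigma}\big)-8h\,\sigma e^{-\sigma}.$$

For small $h$ this is at least $c\min\{1,\sigma\}$.

For $\sigma\ge1/h$, partition the core into at most $C\max\{1,(\sigma h^2)^{d/2}\}$ sets of diameter at most $\sigma^{-1/2}$. All core labels are positive. By the Cauchy–Schwarz inequality, the core–core terms of $\|w_\sigma\|^2$ sum to at least $c\,a_n^2\min\{1,(\sigma h^2)^{-d/2}\}$. Their diagonal alone is at least $a_n^2/n$. The shell–shell terms have a nonnegative sum. The mixed terms contribute at most $2e^{-\sigma/4}$ in absolute value, and

$$e^{-\sigma/4}\le o(1)\,\sigma^{-d/2}\le o(1)\,e(\sigma)\qquad(\sigma\ge1/h).\tag{17}$$

This proves (16).

By (10) and (16) we have $\int_{\sigma>1/h}e\,d\mu\le C$. Since $e\ge1/n$, this gives $\kappa\le C$. Furthermore,

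$$\Delta_i=\int_{\sigma>1/h}\frac1n\sum_{j\ne i}\alpha_jy_j\,k_\sigma(x_j,x_i)\,d\mu .$$

For shell points, (b) now follows from (R2) and (17). For core points it follows from (17), because the other core points contribute nonnegative terms. By Lemma 3, the integral in (c) is at most $\int_{\sigma>1/h}\bar k\,d\mu\le C\sqrt h$.

It remains to bound $u$. For $j=0,1,2$, the derivatives of order $j$ of any $v\in H_\sigma$ are bounded by $C\sigma^{j/2}\|v\|$.

For $1<\sigma\le1/h$, (16) gives $\|w_\sigma\|\le C\|w_\sigma\|^2$. By (10), this range contributes to $u$ a function that is bounded by $C$ and is $Ch^{-1/2}$-Lipschitz.

For $\sigma\le1$, (16) gives $\sigma\|w_\sigma\|\le C\|w_\sigma\|^2$, so this range contributes a function with bounded second derivatives. By Taylor expansion at $0$ we conclude that $u=\ell+\tilde u$, where $\ell$ is affine and $\tilde u$ satisfies the bounds in (a).

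Finally, (10), (b) and $\kappa\le C$ imply

$$C\ \ge\ \frac1n\sum_{x_i\in\Sigma}[-y_i\ell(x_i)]_+\ \ge\ \min\{q,1-p\}\int|\ell|\,dU-Ch\,\|\ell\|,$$

where the second inequality uses (R1) and $\|\cdot\|$ is a fixed norm on the affine functions. Since $\int|\ell|\,dU$ is also a norm on this finite-dimensional space, $\|\ell\|\le C$ for small $h$. ◀
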